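# *QuorumCert*: An Optimal Approach to Cross-Checking Weak Recovery Defenders for Patch Robustness Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** CrossCert compares the labels of two certified recovery defenders to certify that a patch cannot cause a silent error (detection certification), or cannot even cause a warning (unwavering certification). This paper asks how much cross-checking can guarantee when any number of weak recovery defenders may be trained. Suppose that, on every reweighting of the data, a training procedure reaches certified accuracy $\beta$ against the attack patches and $\alpha>1/2$ against the smaller patches that should be tolerated silently. We propose *QuorumCert* and prove that no black-box composition with a feasible number of queries has a better worst-case guarantee. The best guaranteed sum of the two certified accuracies is a step function of $(\alpha,\beta)$. It takes the values $2,\frac32,\frac43,\frac54,\dots$, jumps along explicit curves, and equals $1$ when $\alpha+\beta\le1$. Away from these curves, we determine the optimum for every weighting of the two accuracies. We also show that mixing different kinds of weak defenders does not improve it.

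## 1 Introduction

A small adversarial patch can change the prediction of an image classifier [4]. Two kinds of defense come with proofs. Certified recovery [11, 15, 16] proves that no patch changes the label of a sample. Certified detection [9, 19] proves that every change of label raises a warning.

CrossCert, by Zhou et al. [18], connects the two. It runs two recovery defenders and warns when they disagree. It also introduces *unwavering* certification, which rules out both a change of label and a warning. Its authors leave the composition of more defenders as future work.

Adding defenders has a benefit and a cost. Each new defender may certify new samples, but its mistakes create new warnings. The natural question is therefore: **if we can train as many weak recovery defenders as we like, how much unwavering and detectable accuracy can cross-checking them guarantee?**

This paper proposes *QuorumCert* to answer this question. Let $\beta$ be the certified accuracy that a training procedure guarantees against attack patches. Let $\alpha>1/2$ be its certified accuracy against the patches that should be tolerated silently, which is its clean accuracy if no patch needs to be tolerated. Define $\varphi_1=1$ and, for $L\ge2$,

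$$
\varphi_L(e)=\min_{r\ge0}\Big\{re+\frac{1}{2+2r+\dots+2r^{L-2}+r^{L-1}}\Big\}.\tag{1}
$$

We prove (Thms. 2 and 3) that

$$
\varphi_{L+1}(1-\alpha)<\beta<\varphi_L(1-\alpha)\quad\Longrightarrow\quad\text{the best guarantee on } acc_u+acc_d \text{ is } 1+\frac1L ,
$$

where $acc_u$ and $acc_d$ are the certifiably unwavering and certifiably detectable accuracies.

For instance, let $\alpha=99\%$. With $\beta=19\%$, both accuracies can be brought arbitrarily close to 100%. With $\beta=17\%$, no black-box composition can guarantee an average above 75%, and $\beta=8\%$ already guarantees that much.

We make three contributions. First, we design a training scheme and a quorum rule that attain this guarantee using only label comparisons at inference. Second, we prove a matching bound that holds for every sound certification analysis. Third, we extend both results to every weighting of the two accuracies and to mixtures of training procedures.

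§2 gives the preliminaries. §3 presents *QuorumCert* and the proofs, and §4 evaluates the bounds numerically. §5 discusses related work, and §6 concludes.

## 2 Preliminaries

### 2.1 Classification Model and Patch Attacker

An image is a matrix over a finite pixel alphabet $\Sigma$, and labels come from any finite set with at least two elements. A **task** is a distribution over benign samples $x$, each with a true label.

A **patch region** is a square of side $p\ge2$. The set $\mathbb A(x)$ contains the images that differ from $x$ only inside one patch region. A **tolerated region** is a square of side $p_0<p$, and $\mathbb A_0(x)\subseteq\mathbb A(x)$ is defined in the same way. We allow $p_0=0$, which means $\mathbb A_0(x)=\{x\}$. Requiring silence only for small perturbations follows Chen et al. [6].

### 2.2 Certified Defense: Recovery, Detection, and Unwavering Certification

**Definition 1 (Certified Recovery).** A recovery defender $R=\langle g,c^0,c\rangle$ consists of a prediction function and two certification functions. If $c^0(x)$ is true, then $g$ is constant on $\mathbb A_0(x)$. If $c(x)$ is true, then $g$ is constant on $\mathbb A(x)$ and $c^0(x)$ is also true.

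**Definition 2 (Detection and Unwavering Certification).** A detection defender $D=\langle g,v,c_u,c_d\rangle$ has a prediction function $g$ and a warning function $v$. Its certification functions must satisfy:

- $c_d(x)\Rightarrow[\forall x'\in\mathbb A(x),\ g(x')\ne g(x)\Rightarrow v(x')]$;
- $c_u(x)\Rightarrow[\forall x'\in\mathbb A_0(x),\ g(x')=g(x)\wedge\neg v(x')]$.

Taking $p_0=p$ would give the definitions of [18]. The accuracies $acc_u$ and $acc_d$ are the probabilities that a benign sample is labeled correctly and has the respective certificate. When $p_0=0$, $acc_u$ counts the benign samples that are labeled correctly without a false alarm.

For $0<w<1$ and $\bar w=1-w$, the **score** of $D$ is $w\cdot acc_u+\bar w\cdot acc_d$.

### 2.3 Trainers and Black-Box Compositions

As usual in boosting [7], we assume that training works on reweighted data.

**Definition 3 (Trainer).** An $(\alpha,\beta)$-trainer for a task is a randomized procedure that maps a list of $m_0$ labeled images to a recovery defender. For every distribution $Q$ on the benign samples of the task, if the list is drawn i.i.d. from $Q$, then

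$$
\Pr[g(x)=y\wedge c^0(x)]\ge\alpha,\qquad \Pr[g(x)=y\wedge c(x)]\ge\beta .
$$

The probabilities are over the training and a fresh $(x,y)\sim Q$.

We write $e=1-\alpha$. Unless stated otherwise, $1/2<\alpha<1$ and $0<\beta\le\alpha$.

**Definition 4 (Black-Box Composition).** A black-box composition draws at most $m$ samples from an unknown task. It may call trainers on any lists and evaluate the returned base defenders on any images. It outputs a deterministic detection defender, whose $g$ and $v$ may also evaluate the base defenders on any images. Each image passed to a trainer or a base defender is a **query**, and training plus one inference uses at most $q$ queries. When $p_0=0$, inference may evaluate only the base prediction functions.

Computation is otherwise unlimited. The functions $c_u$ and $c_d$ need only be sound, and their queries are not counted.

### 2.4 Critical Limitation

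If $\beta>1/2$, ordinary boosting yields a majority vote that certifies almost every sample [1, 14]. If $p_0=p$, the two trainer accuracies coincide, and accuracy $1/2$ cannot be boosted in general [2]. The remaining case is $\beta\le1/2<\alpha$, which is typical of voting-based defenders on ImageNet [15].

In this case, a majority vote may have no certified majority on any sample. Requiring unanimity, as CrossCert does, raises a warning whenever one defender errs. Moreover, a trainer receives a single distribution. If we ask it to avoid mistakes on one group and certify another, it may meet both of its averages by concentrating its certificates and its mistakes on the first group.

## 3 *QuorumCert*

### 3.1 Overview

*QuorumCert* warns when a quorum of base defenders dissents. Each sample has an interval of quorums under which it gets both certificates (§3.2). Training makes it rare for $L+1$ samples to have pairwise disjoint intervals, so $L$ quorums serve almost all samples (§3.3). Conversely, a trainer below the threshold $\varphi_L$ can maintain $L$ groups of samples, each of which imitates the next when attacked (§3.4).

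We first fix notation. For $r\ge0$, let $[i]=1+r+\dots+r^{i-1}$ and $[0]=0$, so that $[i]=1+r[i-1]$. Let

$$
\kappa_L(r)=\frac1{[L]+[L-1]} .
$$

Then (1) reads $\varphi_L(e)=\min_{r\ge0}\{re+\kappa_L(r)\}$. The optimal scores will be

$$
V_L(w)=w+\frac{\bar w^{L}}{h_L},\qquad\text{where } h_L=\sum_{j=1}^{L}w^{j-1}\bar w^{L-j}.
$$

Note that $V_1(w)=1$, that $V_L(\frac12)=\frac12(1+\frac1L)$, and that $V_L(w)\to\max(w,\bar w)$ as $L\to\infty$.

**Property 1.** For $0<e<1/2$, the sequence $\varphi_L(e)$ is nonincreasing, and $e<\varphi_L(e)\le e+\frac1{2L-1}$. Also, $\varphi_2(e)=2\sqrt e-2e$ for $e\le1/4$, and $\varphi_2(e)=1/2$ otherwise.

*Proof.* The value $\kappa_L(r)$ is nonincreasing in $L$. Taking $r=1$ gives the upper bound. The minimum is attained, and the objective exceeds $e$ everywhere. This is clear for $r\ge1$, and for $r<1$ we have $\kappa_L(r)\ge(1-r)/2>(1-r)e$. Finally, $re+1/(2+r)$ is minimized at $r=\max(0,e^{-1/2}-2)$. ∎

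Thus every $\beta>e$ satisfies $\varphi_{L+1}(e)<\beta\le\varphi_L(e)$ for exactly one $L$.

### 3.2 Design of the Base Framework

Let $R_t=\langle g_t,c^0_t,c_t\rangle$, for $t=1,\dots,T$, be recovery defenders. For an image $x$ and a label $y$, define

$$
E(x,y)=T-|\{t: g_t(x)=y\wedge c_t^0(x)\}|,\qquad B(x,y)=|\{t: g_t(x)=y\wedge c_t(x)\}| .
$$

At most $E$ defenders can depart from $y$ under a tolerated patch, and at least $B$ keep $y$ under an attack patch. Since $c_t$ implies $c^0_t$, we have $E+B\le T$.

For a quorum $\theta\in\{0,\dots,T+1\}$, the composed defender is formulated as follows.

- $g(x)$ is the most frequent label among the $g_t(x)$, with ties going to the earliest defender.
- $v(x):=\mathbf 1\big[\,|\{t:g_t(x)\ne g(x)\}|\ge\theta\,\big]$.
- $c_u(x):=\mathbf 1[E(x,g(x))<\min(\theta,T/2)]$.
- $c_d(x):=\mathbf 1[B(x,g(x))\ge\theta]$.

CrossCert-base [18] is the case $T=2$, $\theta=1$, $p_0=p$.

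**Theorem 1 (Conditions for Unwavering and Detection Certification).** The functions $c_u$ and $c_d$ satisfy Def. 2.

*Proof.* Let $y=g(x)$. *Case 1:* Suppose $c_u(x)$ holds and $x'\in\mathbb A_0(x)$. At most $E(x,y)$ defenders output a label other than $y$ on $x'$. This number is below $T/2$ and below $\theta$, so $g(x')=y$ and there is no warning. *Case 2:* Suppose $c_d(x)$ holds and $x'\in\mathbb A(x)$. At least $\theta$ defenders output $y$ on $x'$. If $g(x')\ne y$, they all dissent, so $v(x')$ is true. ∎

From now on, $E(x)$ and $B(x)$ refer to the true label of a benign sample $x$.

**Property 2.** If $E(x)<B(x)$, then $x$ is labeled correctly. It is certifiably unwavering for all $\theta>E(x)$ and certifiably detectable for all $\theta\le B(x)$.

*Proof.* Since $E+B\le T$, we get $E(x)<T/2$. The true label therefore has a strict majority, and the rest follows from the definitions. ∎

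We say that $\theta$ **serves** $x$ if $E(x)<\theta\le B(x)$. A tuple $(x_1,\dots,x_n)$, with repetitions allowed, is a **chain** if $B(x_i)\le E(x_{i+1})$ for all $i<n$. For example, with $T=10$, two samples with $(E,B)=(0,2)$ and $(3,7)$ form a chain. Each is served by some quorum, but no quorum serves both.

### 3.3 *QuorumCert* Framework Design

#### 3.3.1 Formulation

Suppose $\gamma:=\beta-\varphi_{L+1}(e)>0$. Let $r$ attain the minimum defining $\varphi_{L+1}(e)$, and put $\kappa=\kappa_{L+1}(r)$. Define

$$
\lambda_{L+1}=\kappa,\qquad \lambda_i=\kappa(1+r)r^{L-i}\quad(1\le i\le L).
$$

These weights sum to $\kappa(1+(1+r)[L])=\kappa([L+1]+[L])=1$.

Alg. 1 keeps one distribution for each position of a potential chain and trains on their mixture.

> **Algorithm 1: Training *QuorumCert*.**
> Input: $m$ samples from the task, an $(\alpha,\beta)$-trainer, and a number $T$.
>
> 1. For $t=1,\dots,T$:
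>    1. Compute $E$ and $B$ on the $m$ samples from $R_1,\dots,R_{t-1}$.
>    2. Put $f_1=\lambda_1B$, put $f_i=\lambda_iB-\lambda_{i-1}E$ for $2\le i\le L$, and put $f_{L+1}=-\lambda_LE$.
>    3. Let $Q_i(x)\propto\exp(-\gamma f_i(x))$ on the $m$ samples.
>    4. Train $R_t$ on $m_0$ independent draws from $\sum_{i=1}^{L+1}\lambda_iQ_i$.
> 2. Return the defender of §3.2 with the quorum that maximizes the score on the $m$ samples.

#### 3.3.2 Analysis of Training

The mixture weights force progress against chains, wherever the trainer places its certificates and mistakes.

**Lemma 1 (Progress in One Round).** Let $Q_1,\dots,Q_{L+1}$ be distributions on benign samples, and train on $\sum_i\lambda_iQ_i$. Over the training and $(x,y)\sim Q_i$, let

$$
b_i=\Pr[g(x)=y\wedge c(x)],\qquad e_i=1-\Pr[g(x)=y\wedge c^0(x)].
$$

Then $\sum_{i=1}^L\lambda_i(b_i-e_{i+1})\ge\gamma$.

*Proof.* Def. 3 gives $\sum_i\lambda_ib_i\ge\beta$ and $\sum_i\lambda_ie_i\le e$. Def. 1 gives $b_{L+1}+e_{L+1}\le1$. We have $\lambda_i=r\lambda_{i+1}$ for $i<L$, and $\lambda_L=r\lambda_{L+1}+\kappa$. Hence

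$$
\sum_{i=1}^L\lambda_i(b_i-e_{i+1})
=\sum_{i=1}^{L+1}\lambda_ib_i-r\sum_{i=2}^{L+1}\lambda_ie_i-\kappa(b_{L+1}+e_{L+1})
\ \ge\ \beta-re-\kappa=\gamma. \qquad∎
$$

We accumulate this progress with an exponential potential on tuples. It factors over the positions, as the potential on pairs does in bipartite RankBoost [8].

**Lemma 2 (Long Chains Become Rare).** Let $\delta$ be the fraction of the $m^{L+1}$ tuples of training samples that are chains after Alg. 1. Then $\mathbb E[\delta]\le\exp(-\gamma^2T/2)$.

*Proof.* Using the counts after $t$ rounds, let

$$
M_t(x_1,\dots,x_{L+1})=\sum_{i=1}^L\lambda_i\big(B(x_i)-E(x_{i+1})\big)=\sum_{i=1}^{L+1}f_i(x_i).
$$

Let $\Phi_t$ be the average of $\exp(-\gamma M_t)$ over all tuples, so $\Phi_0=1$. The ratio $\Phi_t/\Phi_{t-1}$ is the mean of $\exp(-\gamma(M_t-M_{t-1}))$ under the product $Q_1\times\dots\times Q_{L+1}$ of round $t$.

Condition on the earlier rounds, and draw a tuple from this product independently of $R_t$. The increment $M_t-M_{t-1}$ lies in $[-1,1]$ and has mean at least $\gamma$ by Lem. 1. Hoeffding's lemma gives

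$$
\mathbb E[\Phi_t\mid\text{earlier rounds}]\le\Phi_{t-1}\exp(-\gamma^2+\gamma^2/2).
$$

Every chain has $M_T\le0$, so $\delta\le\Phi_T$. ∎

Gallai's theorem says that a family of intervals with no $L+1$ pairwise disjoint members can be pierced by $L$ points. We need a version that allows a few chains, and we adapt the greedy proof.

**Lemma 3 (Few Quorums Serve Almost All Samples).** There are quorums $\theta_1\le\dots\le\theta_L$ such that the fraction of training samples served by none of them is at most $(L+1)\delta^{1/(L+1)}$.

*Proof.* Put $\xi=\delta^{1/(L+1)}$ and $\theta_0=0$. The *mass* of a set is its fraction of the training samples. Define $G_j=\{x:E(x)\ge\theta_{j-1}\}$. For $j=1,\dots,L$, let $\theta_j$ be the least integer in $[\theta_{j-1},T]$ for which

$$
W_j=G_j\cap\{x:B(x)\le\theta_j\}
$$

has mass above $\xi$. If there is none, put $\theta_j=T+1$. The sets $G_j$ are nested, and $G_1$ contains every sample.

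*Case 1: $x\in G_j\setminus G_{j+1}$ for some $j\le L$.* Then $\theta_{j-1}\le E(x)<\theta_j$. So $\theta_j$ serves $x$ unless $B(x)\le\theta_j-1$. By the minimality of $\theta_j$, these exceptions have mass at most $\xi$ for each $j$.

*Case 2: $x\in G_{L+1}$.* Suppose $G_{L+1}$ has mass above $\xi$. Then $\theta_L\le T$, so every $W_j$ has mass above $\xi$. Each tuple in $W_1\times\dots\times W_L\times G_{L+1}$ satisfies $B(x_j)\le\theta_j\le E(x_{j+1})$ and is a chain. This gives $\delta>\xi^{L+1}=\delta$, a contradiction. So $G_{L+1}$ has mass at most $\xi$. ∎

### 3.4 Analysis of Black-Box Compositions

We now fix $L\ge2$ and build a task on which no trainer below $\varphi_L$ need be more useful than §3.3 promises. In this subsection, any $0<\alpha<1$ is allowed.

#### 3.4.1 A Hard Task

Assume that the image contains $L+3$ patch regions such that no patch region meets two of them. A **cell** is a vertical run of $p_0$ pixels, or of $p$ pixels if $p_0=0$. Let $N$ be the number of possible contents of a cell, identified with $1,\dots,N$.

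In each of three regions, choose one **index cell**. In each of the other $L$ regions, choose a **pair** of cells, one in the first column and one in the last. A patch can overwrite a whole pair. A tolerated patch cannot meet both cells of a pair, but it can overwrite either one if $p_0\ge1$.

For example, $224\times224$ images with $p=32$ allow any $L\le13$. With 24-bit pixels and $p_0=0$, we have $N=2^{768}$.

Independently for each $k\in\{1,\dots,N\}$, draw a **type** $\tau_k\in\{1,\dots,L\}$ with

$$
\Pr[\tau_k=i]=\rho_i:=w^{L-i}\bar w^{\,i-1}/h_L .
$$

The benign sample $x_k$ has $k$ in its three index cells, independent uniform contents in all cells of its pairs, and a fixed value elsewhere. Its label is $\tau_k\bmod2$. The task is uniform on $x_1,\dots,x_N$.

The **index** of an image $z$ is the majority content of its index cells, or the first content if there is no majority. If $z$ has index $k$, its **level** is the least $j\ge\tau_k$ such that $z$ agrees with $x_k$ on at least one cell of pair $j$. The level is $L+1$ if there is no such $j$. The geometry gives:

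- Every image in $\mathbb A_0(x_k)$ has index $k$ and level $\tau_k$.
- Every image in $\mathbb A(x_k)$ has index $k$ and level $\tau_k$ or $\tau_k+1$.

In particular, a perfectly robust classifier exists for this task.

#### 3.4.2 A Hard Trainer

Our trainer will certify type $i$ at the price of misclassifying type $i+1$. Call $S\subseteq\{1,\dots,L\}$ **spaced** if it contains no two consecutive integers. The next lemma, which is dual to Lem. 1, shows that the price is affordable under every weighting of the types.

**Lemma 4 (Affordable Certification).** Let $e>0$, let $\mu$ be a distribution on $\{1,\dots,L\}$, and put $\mu_{L+1}=0$. There is a random spaced set $S$ with

$$
\mathbb E\sum_{i\in S}\mu_{i+1}\le e\qquad\text{and}\qquad\mathbb E\sum_{i\in S}\mu_i\ge\varphi_L(e).
$$

*Proof.* Maximizing the second expectation subject to the first inequality is a finite linear program. It is feasible because $S=\emptyset$ is allowed. By duality, its value is

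$$
\min_{r\ge0}\Big\{re+\max_{S\text{ spaced}}\sum_{i\in S}(\mu_i-r\mu_{i+1})\Big\}.
$$

It suffices to show that the inner maximum is at least $\kappa:=\kappa_L(r)$.

Draw $U$ uniformly from $[0,1)$. Include an odd $i$ in $S$ if $U<\kappa[i]$, and an even $i$ if $U\ge1-\kappa[i]$. The set is spaced because $\kappa([i]+[i+1])\le1$ for $i<L$. Moreover,

$$
\mathbb E\sum_{i\in S}(\mu_i-r\mu_{i+1})=\kappa\sum_{i=1}^L\mu_i\big([i]-r[i-1]\big)=\kappa.\qquad∎
$$

Suppose $\beta<\varphi_L(e)$. The function $\varphi_L$ is concave, and hence continuous on $(0,\infty)$. We can therefore choose $\eta>0$ with $e':=e-3\eta>0$ and $\varphi_L(e')\ge\beta+3\eta$.

Given a list, the trainer computes the empirical distribution $\hat\mu$ of its levels, counting $L+1$ as $L$. It draws independent sets $S_1,\dots,S_N$ from Lem. 4 applied to $(\hat\mu,e')$. For an image $z$ of index $k$ and level $\ell$, it defines:

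- If index $k$ occurs in the list, $g(z)$ is the label of its first occurrence.
- Otherwise, $g(z)=(\ell-1)\bmod2$ if $\ell-1\in S_k$, and $g(z)=\ell\bmod2$ if not.
- $c^0(z)$ is true if and only if $z=x_k$.
- $c(z)$ is true if and only if $z=x_k$ and either $k$ is listed or $\ell\in S_k$.

**Lemma 5 (Validity of the Trainer).** For every outcome of the random task and all sufficiently large $m_0$, depending only on $(L,\alpha,\beta)$, this is an $(\alpha,\beta)$-trainer. It also meets both accuracies with probability tending to $1$ as $m_0\to\infty$, uniformly over $Q$ and $N$.

*Proof.* The certificate $c^0$ is sound because tolerated patches preserve index and level. For a listed $k$, the function $g$ is constant on all images of index $k$. For an unlisted $k$ with $\tau_k\in S_k$, we have $\tau_k-1\notin S_k$, so $g$ outputs $\tau_k\bmod2$ on both levels $\tau_k$ and $\tau_k+1$. Thus $c$ is sound.

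Let the list be drawn from $Q$, and let $\mu$ be the distribution of types under $Q$. Listed samples are correct and have both certificates. An unlisted $x_k$ is misclassified only if $\tau_k-1\in S_k$, and it is correct with certificate $c$ if $\tau_k\in S_k$. Given the list, the two accuracies therefore have expectations at least

$$
\alpha+3\eta-\|\hat\mu-\mu\|_1\qquad\text{and}\qquad\beta+3\eta-\|\hat\mu-\mu\|_1 .
$$

Since $\mathbb E\|\hat\mu-\mu\|_1\le\sqrt{L/m_0}$, Def. 3 holds for large $m_0$.

Given the list, each accuracy has variance at most $\frac14\sum_{k\text{ unlisted}}Q(x_k)^2$. The expectation of this bound is

$$
\tfrac14\sum_kQ(x_k)^2(1-Q(x_k))^{m_0}\le\frac1{4m_0}.
$$

By the Markov and Chebyshev inequalities, both accuracies are met except with probability at most $\sqrt{L/m_0}/\eta+1/(2m_0\eta^2)$. ∎

#### 3.4.3 Each Type Imitates the Next

Overwriting pair $i$ of a type-$i$ sample produces an image that behaves like a tolerated version of a type-$(i+1)$ sample. To tell them apart, a composition would have to guess the overwritten content.

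Fix a black-box composition that uses trainers of the above form, and fix $k$. Let $u_i$ be the probability that $x_k$ is correct and certifiably unwavering, given $\tau_k=i$. Define $d_i$ likewise for detection. Both probabilities are over the task and the training.

**Lemma 6 (Necessary Condition for Certification).** For $i<L$, we have $u_{i+1}+d_i\le1+2\zeta$, where $\zeta=(m+2q)/N$.

*Proof.* The trainers and base defenders can be simulated from task-independent randomness and two oracles. One returns the level of an image, and the other tells whether it is benign. Each query needs at most one call to each oracle. Only the certification functions need the second oracle.

Consider the following *ideal run*. Generate the samples with indices other than $k$ as usual. Generate an image $z$ with $k$ in its index cells, uniform pairs, and the fixed value elsewhere. On images of index $k$, answer the oracles as follows.

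- The level is the least $j\ge i+1$ at which the image agrees with $z$ on a cell of pair $j$, or $L+1$ if there is none.
- The image is never benign.

Run the training, and then run the composed defender on $z$. Abort if index $k$ is drawn from the task or if either budget is exceeded. Let $\psi$ be the probability that the run outputs $(i+1)\bmod2$ without a warning. Index $k$ is drawn with probability at most $m/N$.

*Case 1: $\tau_k=i$.* Let $x_k$ be $z$ with pair $i$ replaced by fresh uniform contents. Then $x_k$ has the correct distribution, and $z\in\mathbb A(x_k)$. The real and ideal runs agree unless index $k$ is drawn or a query matches one of the two fresh cells. Those cells are independent of the ideal run, so the runs differ with probability at most $\zeta$. A silent output of $(i+1)\bmod2$ on $z$ prevents $x_k$ from being correct and certifiably detectable. Hence $d_i\le1-\psi+\zeta$.

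*Case 2: $\tau_k=i+1$.* If $p_0\ge1$, let $x_k$ be $z$ with the first cell of pair $i$ replaced by fresh uniform content. If $p_0=0$, let $x_k=z$. In both subcases, $x_k$ has the correct distribution, $z\in\mathbb A_0(x_k)$, and the real and ideal levels coincide.

The second oracle can differ only on a query that matches $x_k$ in the first cell of pair $i$. If $p_0\ge1$, that content is independent of the whole ideal run. If $p_0=0$, it is independent of the ideal training phase, which is the only phase that calls this oracle. So the runs differ with probability at most $\zeta$.

If $x_k$ is correct and certifiably unwavering, the output on $z$ is $(i+1)\bmod2$ without a warning. Hence $u_{i+1}\le\psi+\zeta$. Adding the two bounds proves the lemma. ∎

### 3.5 Theoretical Guarantee of *QuorumCert*

We now turn the two analyses into matching bounds. For the guarantee, we choose among the quorums of Lem. 3 with geometric probabilities, so that every served sample receives the same expected score or more.

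**Theorem 2 (Guaranteed Score).** Let $\gamma=\beta-\varphi_{L+1}(e)>0$ and $n=Tm_0$. For every task and every $(\alpha,\beta)$-trainer, the expected score of Alg. 1 on the task is at least

$$
V_L(w)-(L+1)\exp\Big(-\frac{\gamma^2T}{2(L+1)}\Big)-\frac nm-\sqrt{\frac{n\ln m+\ln(T+2)}{2m}} .
$$

Thus a score of $V_L(w)-\varepsilon$ needs $T=O(L\gamma^{-2}\log(2L/\varepsilon))$ defenders and $m=\tilde O(Tm_0/\varepsilon^2)$ samples. If instead $\beta\le e$, a score of $\max(w,\bar w)-\varepsilon$ is attainable.

*Proof.* *Training score.* Choose the quorum $\theta_j$ of Lem. 3 with probability $\pi_j=w^{j-1}\bar w^{L-j}/h_L$. Suppose $\theta_i$ serves $x$. By Property 2, $x$ is correct, it is certifiably unwavering if $j\ge i$, and it is certifiably detectable if $j\le i$. Its expected score is therefore at least

$$
s_i=w\sum_{j\ge i}\pi_j+\bar w\sum_{j\le i}\pi_j .
$$

We have $s_{i+1}-s_i=\bar w\pi_{i+1}-w\pi_i=0$ and $s_1=w+\bar w\pi_1=V_L(w)$. So the best quorum has training score at least $V_L(w)-(L+1)\delta^{1/(L+1)}$. Lem. 2 and Jensen's inequality give the first error term.

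*Generalization.* We use sample compression [12]. Fix the trainer's random seeds for all $T$ rounds. The output is determined by $n$ positions in the training set and a quorum, so there are at most $m^n(T+2)$ candidates.

For a fixed candidate, the samples outside its positions are independent of it. Its training score minus its true score is thus at most $n/m$ plus a centered sub-Gaussian variable with variance proxy $1/(4m)$. The expected maximum of these variables is at most $\sqrt{\ln(m^n(T+2))/(2m)}$. This gives the other two terms.

*The case $\beta\le e$.* Run the loop of Alg. 1 with $c^0$ in place of $c$, with $\alpha$ in place of $\beta$, and with $L=1$. This is valid because $\alpha>1/2\ge\varphi_2(e)$. In this run $B=T-E$, so Lems. 2 and 3 give $E(x)<T/2$ on all but a vanishing expected fraction of the training samples.

Now restore $c$ and select the best quorum. The samples with $E(x)<T/2$ are correct. All of them are certifiably detectable under quorum $0$, and all are certifiably unwavering under quorum $T+1$. The same compression bound applies. ∎

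**Theorem 3 (Optimality).** Let $L\ge2$, and assume the geometry of §3.4.1. Take finitely many pairs $(\alpha_j,\beta_j)$ with $0<\alpha_j<1$ and $\beta_j<\varphi_L(1-\alpha_j)$. For every black-box composition, there is a two-label task with an $(\alpha_j,\beta_j)$-trainer for each $j$ on which the expected score is at most

$$
V_L(w)+\frac{2(m+2q)}{N}.
$$

The trainers' list size $m_0$ does not depend on $N$ or on the composition.

*Proof.* Use the random task of §3.4.1, which does not depend on the pairs, and one trainer from Lem. 5 for each pair. Since $\bar w\rho_i=w\rho_{i+1}$, the expected score at any fixed $x_k$ is

$$
\sum_{i=1}^L\rho_i(wu_i+\bar wd_i)
=w\rho_1u_1+\bar w\rho_Ld_L+\sum_{i=1}^{L-1}w\rho_{i+1}(u_{i+1}+d_i).
$$

By Lem. 6, this is at most $w+\bar w\rho_L+2\zeta=V_L(w)+2\zeta$. Average over $k$, and fix an outcome of the task whose expected score is at most the average. ∎

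### 3.6 Soundness and Completeness

Both certificates are sound by Thm. 1, whether or not the trainer meets its guarantee. They are not complete for individual samples, but their worst-case score is optimal.

To see this, note that Alg. 1 is a black-box composition with $q\le T(m_0+m+1)$, and its budgets do not depend on $N$. Among compositions with $m+q=o(N)$, Thms. 2 and 3 show that the supremum of guaranteed scores is

$$
\begin{cases}
V_L(w)&\text{if }\varphi_{L+1}(e)<\beta<\varphi_L(e),\\[2pt]
\max(w,\bar w)&\text{if }\beta\le e .
\end{cases}
$$

For $L=1$, the upper bound is trivial. In the second line, Property 1 lets us apply Thm. 3 for every $L$, on sufficiently large images. We have not determined the value on the curves $\beta=\varphi_L(e)$ themselves.

Two consequences concern the design of CrossCert. First, Thm. 3 covers every sound certification analysis. Intersecting attack configurations, as CrossCert does, can certify more samples on a given dataset, but it cannot raise the worst-case score. Second, Thm. 3 allows several trainers at once. Combining an accurate kind of defender with a robust kind guarantees no more than the better kind alone.

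## 4 Evaluation

### 4.1 Research Questions

We evaluate formula (1) numerically and run no training experiments.

- **RQ1:** How much certified accuracy does each step require?
- **RQ2:** On which steps do the accuracies of published defenders fall?

### 4.2 Results and Data Analysis

**Table 1.** The value that $\beta$ must exceed to guarantee each sum $acc_u+acc_d$, rounded.

| $\alpha$ | Sum $2$ ($\varphi_2$) | Sum $3/2$ ($\varphi_3$) | Sum $4/3$ ($\varphi_4$) | Sum $5/4$ ($\varphi_5$) | Any sum above $1$ |
|---|---|---|---|---|---|
| 99% | 18.0% | 7.7% | 4.8% | 3.6% | 1% |
| 95% | 34.7% | 19.9% | 14.5% | 11.9% | 5% |
| 90% | 43.2% | 28.8% | 22.7% | 19.5% | 10% |
| 80% | 49.4% | 39.6% | 34.2% | 31.1% | 20% |
| 69.3% | 50.0% | 46.0% | 42.6% | 40.3% | 30.7% |

**Answering RQ1.** Table 1 shows the first four thresholds. Cross-checking reaches the top step from some $\beta<1/2$ exactly when $\alpha>3/4$. Between two thresholds, a better trainer improves the bound on the number of defenders but not the limiting score.

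**Answering RQ2.** Take $p_0=0$. The smoothed ViT-B of Salman et al. [15] has 69.3% clean accuracy on ImageNet. Its certified accuracy is 43.8% against 1% patches and 38.3% against 2% patches. Both are too low for majority boosting.

A trainer with the first guarantee lies on step $L=3$. Cross-checking would raise the sum from 1.131, for one defender that never warns, to $4/3$. For the second guarantee, $\varphi_6\approx38.7\%$ and $\varphi_7\approx37.6\%$, so the sum would rise from 1.076 to $7/6$.

The PatchCleanser models in [18] have $\beta>1/2$ and fall on the top step. At their CIFAR10 clean accuracy of 98.7%, a certified accuracy of 21% would already suffice.

### 4.3 Threats to Validity

Published accuracies refer to one distribution, whereas Def. 3 concerns all reweightings. The answers to RQ2 illustrate the thresholds and do not predict benchmark results. The number of defenders in Thm. 2 is large near a threshold, and we do not claim that it is optimal.

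The hard task and its trainers are artificial. Thm. 3 does not cover frameworks that inspect the votes inside a base defender. When $p_0=0$, it also does not cover frameworks that run the base certifiers on the input at inference. When $p_0\ge1$, it does cover the latter.

## 5 Related Work

Certified patch defenses are mostly based on voting [11, 15] or masking [9, 16]. CrossCert [18] introduced the cross-check and the unwavering certificate studied here. HiCert [19] later extended detection to samples with inconsistent mutants, and MRCert [20] addresses the certification of inputs that are already patched. These works analyze given base models. They do not ask what repeated training can guarantee.

Jonas and Evans [10] certify ensembles that reject unless all or most members agree, and our quorum rule includes both choices. Mangal et al. [13] formalize query-access ensembles, show that the certificates of cascades are unsound, and give a sound weighted vote. Neither determines the accuracy attainable from a weak trainer.

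Robust accuracy above $1/2$ can be boosted [1, 14], and Zhang et al. [17] identify the weakest condition under which a vote without rejection becomes perfectly robust. Blum et al. [2] go below $1/2$. They require stability at twice the target radius on some fraction of the data, with clean error at most one sixth of that fraction. Their predictor tests at inference whether a base classifier is constant on a whole neighborhood of the input. *QuorumCert* needs no such test and detects attacks at the full certified size. Our results also give the optimum where perfect accuracy is out of reach.

The closest thresholds come from multi-objective boosting. Bressan et al. [3] show that guarantees $z_+$ and $z_-$ on false positives and false negatives can be boosted when $\sqrt{z_+}+\sqrt{z_-}<1$, and that this is sharp. For $\alpha\ge3/4$, our first threshold is the same curve, written as $\sqrt{1-\alpha}+\sqrt{\alpha-\beta}=1$. Discrete hierarchies also occur in multiclass boosting, where they count labels in a list [3, 5]. Our steps count quorums, and there are infinitely many even with two labels. To our knowledge, the curves $\varphi_L$ for $L\ge3$ and the optimal scores $V_L(w)$ are new. The use of a randomized weak learner that knows the task to prove a lower bound goes back to Freund [7].

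## 6 Conclusion

We have determined how much black-box cross-checking can guarantee from a weak recovery trainer, except on a countable family of curves. The optimal sum of unwavering and detectable accuracy is $1+1/L$, where $L$ is given by (1), and a quorum rule with suitable reweighting approaches it. The value on the curves, the optimal number of defenders, and the behavior of Alg. 1 with real training procedures remain open.
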